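# The Exact Asymptotic Unicast Throughput Capacity of Information-Centric Networks with Independent Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a wireless information-centric network, nodes keep contents for a limited time and serve them to other nodes. Azimdoost, Westphal and Sadjadpour derived throughput and latency orders for two content discovery rules. We determine the throughput capacity of grid and random networks up to a factor $1+o(1)$, optimized over all discovery rules, unicast routes and protocol-model schedules. Capacity here is the rate that can be guaranteed to every requester in a given state of the caches.

We assume a fixed number of contents, cached independently at densities proportional to their popularities, which includes identical contents. The number of copies tends to infinity, the caching probabilities stay away from one, and the copy density $\sigma$ is sublogarithmic in the network area, with the transmission range as unit of length.

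The capacity has a phase transition. On the $n$-node grid with four-neighbor interference and bandwidth $W$, it is asymptotic to $W\sigma$ while $\sigma\ln n\le 4/9$. Beyond this point it follows a smaller explicit curve, which approaches $\frac{2\sqrt2}{3}W\sqrt{\sigma/\ln n}$. Random networks obey the same law, with two constants defined by the interference model. Any fixed fraction of the capacity below one is achievable with an order-optimal mean hop count.

## I. Introduction

Information-centric networking (ICN) lets a user ask for a content by name and obtain it from any node that holds a copy [3]. In a wireless network, cached copies shorten the routes and relieve the server. The size of the benefit depends on the number of copies and on how requests are assigned to them.

Azimdoost, Westphal and Sadjadpour [1], [2] studied networks in which each cache holds a content with probability $\rho$. They computed throughput and latency orders for a search along the path to the server and for a search for the nearest copy. Their analysis uses loads averaged over the cache states and concerns these two rules. Three questions remain.

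1. What rate can the best delivery scheme guarantee to every requester, including the leading constant?
2. Must the order of the latency be sacrificed to approach that rate?
3. At what cache lifetime does the capacity stop growing in proportion to the number of copies?

We answer them in three theorems. All three concern unicast routing under the protocol model, with a fixed number of independently cached contents whose densities satisfy (1) and (2) below.

Theorem 1 gives the capacity of grid and random networks up to a factor $1+o(1)$. When copies are scarce, the limit is the rate at which one copy can emit data. Above a critical density, the limit is set by the region of the network that is shortest of copies. Theorem 2 shows that any fixed fraction of the capacity below one is compatible with the least possible latency order. Theorem 3 evaluates all constants for the four-neighbor grid of [1]. For one content, the transition is at $\rho\sim4/(9\ln n)$.

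Section II reviews earlier work and Section III sets up the model. Section IV states and proves the theorems. Section V applies them to two examples, and Section VI concludes.

## II. Related Work

The closest works are [1] and its extended version [2], which revises the grid throughput bounds of [1]. For identical contents and above the floor $1/n$, the throughput orders in [2] are:

- $\rho^2$ for path search on the grid;
- $\rho$ for nearest-copy search on the grid;
- $\min\{1/(nr^2),\rho^2nr^2\}$ for path search in a random network of range $r$.

Following Gupta and Kumar [4], scaling laws for multihop caching have been found for optimized replication [5], [6] and for random caching [7], [8]. Niesen, Shah and Wornell [9] determine the information-theoretic caching capacity region within a factor $n^{o(1)}$ for large path loss. Both [9] and [10] show that nearest-copy selection can balance the load poorly. These are order results. To our knowledge, the leading constant and the transition found here are new.

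Several of our ideas come from elsewhere. Ganti and Haenggi [11] used subadditivity to obtain a limiting constant for transport capacity without caches. Continuous flows were studied by Strang [12], and Cerf and Théret [13] obtained them as limits of lattice flows. Our problem resembles that of the principal eigenvalue among random obstacles, which is governed by rare empty regions [14]. Merkl and Wüthrich [15] found an analogous transition there. We also use dyadic matching in the spirit of [16], and the classical logarithmic cutoff for perforated planar domains.

## III. Preliminaries

### A. Network Model

Lengths are measured in units of the transmission range. The $n$ nodes lie in $\Omega=[0,s]^2$. Put $\nu=n/s^2$ and $L=\ln s^2$.

*1) Grid network.* Here $s=\sqrt n$ and the nodes are the centers of the unit squares. Thus $\nu=1$ and $L=\ln n$.

*2) Random network.* The nodes are independent and uniform in $\Omega$. In the notation of [1], $s=1/r(n)$. We assume $s\to\infty$ and $\nu=nr^2(n)\ge100\ln n$.

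A *link* is an ordered pair $(u,v)$ of distinct nodes with $|u-v|\le1$. It carries $W$ bits per second while active. Fix $\Delta>0$. A set of links is *feasible* if $|u'-v|\ge1+\Delta$ for any two distinct members $(u,v)$ and $(u',v')$. Its transmitters are then $\Delta$-separated, so it has $O(1)$ links per unit area.

We cut $\Omega$ into *cells*. These are the unit squares in the grid, and equal squares of side between $1/4$ and $1/3$ in the random network. Nodes in the same cell or in side-adjacent cells are within range. By the Chernoff bound, every cell contains between $1$ and $2\nu$ nodes with probability tending to one (w.h.p.). We assume this event throughout.

### B. Content Discovery and Delivery

There are $m$ contents with popularities $\alpha_k>0$, where $\sum_k\alpha_k=1$. These do not depend on $n$. The node nearest the center is a server and holds every content. A *copy* is a node together with a content that it holds. As in [1], discovery overhead is ignored and each download is a separate flow.

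A *schedule* is a finite list of feasible sets, each with a running time, in which every link is labeled by a content. Its *duration* is the total running time. Let $f_k(u,v)$ be the time during which $(u,v)$ carries content $k$. The *volume* of the schedule is $\sum_{k,u,v}f_k(u,v)$.

A rate $\gamma$ is *achievable* if, for some schedule of duration at most one, $Wf_k$ has net inflow at least $\alpha_k\gamma$ at every node lacking content $k$, for every $k$. The capacity $\gamma_{\max}$ is the largest achievable rate. It is a function of the node positions and the cache state.

By flow decomposition, such a schedule contains paths from copies to requesters that deliver exactly the required rates. A requester may use any copies and any number of paths. The *latency* is the mean hop count of these paths, weighted by flow. As in [1], queueing is not counted.

### C. Content Distribution in Steady State

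With request rate $\lambda_k$ and expiration rate $\mu_k$, a cache holds content $k$ with probability $\rho_k=\lambda_k/(\lambda_k+\mu_k)$ [1]. These events are taken to be independent of one another and of the positions. We assume that for some $\sigma=\sigma(n)$,

$$-\nu\ln(1-\rho_k)=\alpha_k\sigma\qquad(1\le k\le m).\tag{1}$$

This always holds for the identical contents of [1]. For small $\rho_k$, the parameter $\sigma$ is asymptotically the number of copies per unit area. We also assume

$$\sigma s^2\to\infty,\qquad \sigma=o(L),\qquad \limsup_n\max_k\rho_k<1.\tag{2}$$

The first condition says that $n\rho_k\to\infty$. In the grid, the second follows from the third.

### D. Two Constants of the Interference Model

For the grid, a *pattern* is a finite feasible set of links on $\mathbb Z^2$. For the random network, it is a finite set of links between arbitrary points of the plane that satisfies the range and interference conditions strictly. Almost surely, every feasible set of the network is a translate of a pattern.

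Let $\kappa_R$ be the supremum of the flow that a schedule of patterns, of duration one, can carry from the origin to points at distance at least $R$. It is nonincreasing in $R$ and at most one. A single line of relays bounds it away from zero. The *emission constant* is
$$\kappa=\lim_{R\to\infty}\kappa_R.$$

For $p\in\mathbb R^2$ and an integer $a$, let $H_a(p)$ be the supremum of $\sum_{(u,v)}p\cdot(v-u)$ over patterns with transmitters in $[0,a)^2$. Since $H_{a'}\le\lceil a'/a\rceil^2H_a$, the limit
$$h(p)=\lim_a a^{-2}H_a(p)=\inf_a a^{-2}H_a(p)$$
exists. It is sublinear, positive for $p\ne0$, and invariant under the symmetries of the square. Hence it is a norm. Put
$$K=\{j:\ j\cdot p\le h(p)\text{ for all }p\},\qquad w=2\sqrt{|K|},$$
where $|K|$ is the area. The convex set $K$ describes the mean fluxes that the medium can sustain. We write $\|\cdot\|_K$ for the norm with unit ball $K$.

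The constants $\kappa$ and $w$ depend only on $\Delta$ and the type of network. Below, $c$ and $C$ are positive constants depending only on $\Delta$ and $(\alpha_k)$. A subscript $\varepsilon$ allows dependence on $\varepsilon$ as well.

## IV. Theorem Statements and Proofs

For $0\le\xi\le1$ and $t>0$, define
$$I(\xi)=\xi\ln\xi-\xi+1,\qquad \Phi(t)=\min_{0\le\xi\le1}\Big\{\xi+\sqrt{I(\xi)/t}\Big\}.$$
We have $I(\xi)\ge(1-\xi)^2/2$, and the ratio of the two sides tends to one as $\xi\to1$. Hence $\Phi(t)=1$ exactly when $t\le1/2$, and
$$\min\{1,(2t)^{-1/2}\}\le\Phi(t)\le\min\{1,t^{-1/2}\}.$$
As $t\to\infty$ the minimizer tends to zero, so $\Phi(t)\sim t^{-1/2}$.

**Theorem 1.** *Consider the grid or random network of Section III under (1) and (2). Then $\nu\gamma_{\max}/(Wg^*)\to1$ in probability, where*

$$g^*=\kappa\sigma\,\Phi\!\Big(\frac{\kappa^2\sigma L}{w^2}\Big)=\min_{0\le\xi\le1}\Big\{\kappa\sigma\xi+w\sqrt{\sigma I(\xi)/L}\Big\}.\tag{3}$$

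The proof uses four lemmas, in which we set $W=1$. Lemma 1 is the upper bound. Lemmas 2 and 3 convert a coarse delivery plan into a schedule with arbitrarily small loss. Lemma 4 constructs the plan.

**Lemma 1.** *For every $\varepsilon>0$, w.h.p. $\nu\gamma_{\max}\le(1+\varepsilon)g^*$.*

*Proof.* Let $\psi:\Omega\to[0,1]$. Let $n_1$ count the nodes where $\psi=1$, and let $N$ count the copies at nodes where $\psi>0$. Let $E(\psi)$ be the maximum of $\sum(\psi(v)-\psi(u))$ over feasible sets. For $R\ge1$, every achievable $\gamma$ satisfies

$$\gamma\,(n_1-CR^2\nu N)\le E(\psi)+\kappa_RN.\tag{4}$$

To see this, delete the delivery paths that start at one of the $N$ copies and end at distance less than $R$ from it. Sum $\psi(\text{end})-\psi(\text{start})$ over the remaining paths, weighted by flow. Telescoping along the paths shows that the sum is at most $E(\psi)$. Each of the $N$ copies now sends at most $\kappa_R$. Each node with $\psi=1$ at distance at least $R$ from all of them still receives $\gamma$. This gives (4).

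Passing to subsequences, assume $\kappa^2\sigma L/w^2\to t_0\in[0,\infty]$. If $t_0=0$, take $\psi\equiv1$. Then $\sigma\to0$ and w.h.p. $N=(1+o(1))\sigma s^2$. So $\nu\gamma\le(1+o(1))\kappa_R\sigma$, and taking $R$ large finishes this case.

Now let $t_0>0$. Fix a small $\varepsilon'>0$ and $\xi\in[0,1)$, with $\xi=0$ if $t_0=\infty$. Put
$$A=\frac{(1-\varepsilon')L}{\sigma I(\xi)},\qquad \Lambda=\sqrt{A/|K|}.$$
Then $A\to\infty$ and $A=O(L^2)$. The square $\Omega$ contains $e^{(1-o(1))L}$ disjoint translates of $\Lambda K$. W.h.p. each has $(1+o(1))\nu A$ nodes. Discard the one containing the server, if any.

Given the positions, a translate has at most $\xi\alpha_k\sigma A$ copies of each content $k$ with probability at least
$$e^{-(1+o(1))\sigma AI(\xi)}=e^{-(1-\varepsilon'+o(1))L}.$$
For $\xi=0$ this follows from (1). For $\xi>0$ we have $\rho_k\to0$, and it follows from Stirling's formula for the probability of exactly $\lfloor\xi\alpha_k\sigma A\rfloor$ copies. By independence, w.h.p. some translate $y_0+\Lambda K$ has at most $\xi\sigma A$ copies.

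Mollify the indicator of $(1-\varepsilon'/2)K$ to get a smooth $\Psi$, supported in $K$ and equal to one on $(1-\varepsilon')K$. By convexity and the divergence theorem,
$$\int h(\nabla\Psi)\le\int_{\partial K}h(\mathbf n)=\int_{\partial K}y\cdot\mathbf n=2|K|.$$

Take $\psi(y)=\Psi((y-y_0)/\Lambda)$. Group the links of a feasible set by the square of side $a$ containing the transmitter, and linearize $\psi$ on each square. Only $O(\Lambda^2)$ links contribute, each with error $O(a/\Lambda^2)$. For fixed $a$, a Riemann sum gives
$$E(\psi)\le(1+o(1))\Lambda\int a^{-2}H_a(\nabla\Psi).$$
Letting $a$ grow, we obtain $E(\psi)\le(1+o(1))2|K|\Lambda=(1+o(1))w\sqrt A$.

W.h.p. $n_1\ge(1-o(1))(1-\varepsilon')^2\nu A$ for every translate. Also $N=o(A)$, since either $\xi=0$ or $\sigma\to0$. Thus (4) yields
$$(1-\varepsilon')^2\nu\gamma\le(1+o(1))\big(\kappa_R\sigma\xi+w/\sqrt A\big).$$
Take $R$ large and $\varepsilon'$ small. If $t_0<\infty$, take $\xi$ near a minimizer for $\Phi(t_0)$. If $t_0=\infty$, use $\Phi(t)\sim t^{-1/2}$. ∎

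For the lower bound, we describe the part $S$ of a schedule that carries one content by the linear functional
$$S[\varphi]=\sum_{(u,v)}f(u,v)\big(\varphi(v)-\varphi(u)\big),$$
where $\varphi$ is a real function on the nodes. The coefficient of $\varphi(v)$ is the net inflow at $v$.

Choose one node in each cell. For $y\in\Omega$, let $\hat\varphi(y)$ be the average of $\varphi$ over the chosen nodes $v$, with weights $(2-|y-v|)_+$. Let $G(y)$ be the largest $|\varphi(u)-\varphi(v)|$ over links with both ends within distance $10$ of $y$. Any two nodes within distance $2$ of $y$ are joined by $O(1)$ such links. Therefore

$$|\nabla\hat\varphi|\le CG,\qquad|\hat\varphi(y)-\varphi(v)|\le CG(y)\ \text{ if }|v-y|\le2.\tag{5}$$

For a bounded weight $\omega\ge0$, the symbol $O[\omega]$ denotes a linear functional whose absolute value is at most $\int_\Omega\omega G$ for every $\varphi$. Write $\langle\hat\varphi\rangle_B$ for the mean over $B$. On any square or disc $B\subset\Omega$, the scale-invariant Poincaré–Sobolev inequality gives

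$$\|\hat\varphi-\langle\hat\varphi\rangle_B\|_{L^2(B)}\le C\int_B|\nabla\hat\varphi|\le C\int_BG.\tag{6}$$

**Lemma 2.**

*(a) Every functional that is $O[\omega]$ equals $S[\cdot]$ for a schedule of duration at most $C\sup\omega$ and volume at most $\int\omega$.*

*(b) Let $P\subset\Omega$ be a square of side $b\ge2$. If a probability measure $\pi$ on its nodes gives every unit disc mass at most $\eta^2$, then $\sum_v\pi(v)\varphi(v)=\langle\hat\varphi\rangle_P+O[C\eta1_P]$.*

*(c) For side-adjacent squares $P,P'\subset\Omega$ of side $b$, $\langle\hat\varphi\rangle_P-\langle\hat\varphi\rangle_{P'}=O[Cb^{-1}1_{P\cup P'}]$.*

*Proof.* (a) As a function of $\varphi$, $G(y)$ is the support function of the convex hull of the functionals $\varphi(v)-\varphi(u)$ of the links near $y$. Only finitely many such hulls occur. So $\int\omega G$ is the support function of their weighted Minkowski sum, and the given functional lies in that sum.

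This gives nonnegative link times of total at most $\int\omega$. The links transmitting from any one cell have total time at most $C\sup\omega$. Color the cells with $C$ colors so that cells of one color are more than $2+\Delta$ apart, and serve the colors in turn.

(b) We may assume $\eta\le1$. Spread each atom uniformly over the part of $P$ within distance one of it. By (5), the error is $O[C\eta^21_P]$. The resulting density is at most $C\eta^2$, so its $L^2$ norm is at most $C\eta$. Apply the Cauchy–Schwarz inequality and (6).

(c) Integrate $\nabla\hat\varphi$ along the translation from $P$ to $P'$. ∎

Fix a small $\varepsilon\in(0,1/10)$. We choose the following objects in order, with constants independent of $n$.

*Flux patterns.* Choose an integer $a$ and finitely many patterns $F_i$ in $[0,a]^2$, at distance at least $1+\Delta$ from its boundary, such that
$$(1-\varepsilon)K\subset\operatorname{conv}\{j_i\},\qquad j_i=a^{-2}\sum_{(u,v)\in F_i}(v-u).$$
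This is possible because the fluxes of all such patterns have support function at least $(1-C/a)^2h$. For large $a$, the compact set $(1-\varepsilon)K$ lies in the interior of their convex hull.

*Emission schedule.* Let $R=\varepsilon^{-2}$. Choose a schedule of patterns, of duration one, that carries flow $(1-\varepsilon)\kappa$ from the origin to distance at least $2R$.

*Voids.* In the random network, choose $\delta<1/2$ such that moving the points of all the chosen patterns by less than $\delta$ keeps distinct points distinct and preserves the strict inequalities. Cut $\Omega$ into equal squares of side between $\delta/4$ and $\delta/2$. The centers of the empty ones are *voids*. Outside the empty squares, the node $[y]$ nearest to $y$ is at distance less than $\delta$. The grid has no voids.

Put $N_0=\lceil\delta^{-2}\rceil$, or $N_0=0$ in the grid. Any $N_0+1$ given squares are all empty with probability at most $n^{-6}$. For any fixed radius, only $O(n)$ such families fit in a disc of that radius. So w.h.p. no disc of that radius contains more than $N_0$ voids.

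*Tiles and boxes.* Put $R_1=2R+2a+\Delta+6$. Large constants $R_2>R_1$ and $b_0>4R_2$ will be fixed in the next proof. Let $b\ge b_0$ be such that $b=o(s)$ and $s/b-6$ is a power of two. Cut $\Omega$ into *tiles* of side $b$. Removing the three outer layers of tiles leaves a square $\Omega'$ of side $s'=s-6b$. Cut $\Omega'$ into *boxes* of side $\ell$, a power of two times $b$. Both $b$ and $\ell$ may depend on $n$.

A node is *eligible* if it is at distance at least $R_2$ from all voids and from the boundary of its tile. Call the node positions *regular* if:

- every tile has at most $(1+\varepsilon)\nu b^2$ nodes;
- every tile has at least $(1-\varepsilon)\nu b^2$ eligible nodes;
- no disc of radius $b_0$ contains more than $N_0$ voids.

For large $b_0$, the positions are regular w.h.p. Indeed, Chernoff bounds (or counting, in the grid) control the number of nodes in each tile and in its inner part. A tile is covered by $C(b/b_0)^2$ discs of radius $b_0$, so voids disqualify at most $CN_0R_2^2\nu b^2/b_0^2$ of its nodes.

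A *plan of density $g$* selects at most one eligible copy of each content in each tile of $\Omega'$. It assigns an amount $q(x,P)\ge0$ to each selected copy $x$ and each tile $P$ of the same box. It also specifies measurable vector fields $J_k$ on $\Omega'$ that vanish outside a union $Z$ of boxes. We require:

- **(P1)** The copies selected in any one tile send at most $\kappa$ in total.
- **(P2)** The *deficit* $d_k$, defined on $P$ by $d_k=\alpha_kg-b^{-2}\sum_{x\text{ of content }k}q(x,P)$, is nonnegative.
- **(P3)** $\sum_k\|J_k\|_K\le1$ almost everywhere, and there are functions $e_k$ with $|e_k|\le\varepsilon\alpha_kg$ such that $\int_{\Omega'}J_k\cdot\nabla\psi=\int_{\Omega'}(d_k-e_k)\psi$ for all Lipschitz $\psi$.

The *cost* of the plan is $\Gamma=\sum q(x,P)\operatorname{dist}(x,P)$.

**Lemma 3.** *For suitable $R_2$ and $b_0$, suppose that the positions are regular, a plan of density $g$ exists, and $g\ell^2/b\to0$. Then for large $n$ the rate $(1-C\varepsilon)g/\nu$ is achievable, with volume at most $C_\varepsilon(gs^2b^2+\Gamma+|Z|)$.*

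*Proof.* We run emission schedules near the selected copies and flux patterns elsewhere, at the same time. Lemma 2 then repairs the errors in a short additional period.

*Step 1: emission.* Let $x$ be selected and put $q(x)=\sum_Pq(x,P)$. Translate the emission schedule to $x$. Choose a radius uniformly in $[R,2R]$, cut each path at its first point at least that far from $x$, and average over the radius. Replace every point by its nearest node, which preserves feasibility because $x$ is eligible. Run the result for time $q(x)/\kappa$. Its functional is
$$S_x[\varphi]=(1-\varepsilon)q(x)\Big(\sum_v\pi(v)\varphi(v)-\varphi(x)\Big).$$
The endpoint distribution $\pi$ gives each unit disc mass at most $C/R=C\varepsilon^2$, because an endpoint determines the cutting radius up to an additive constant.

The schedule $S_x$ uses only nodes within distance $2R+2$ of $x$, and its volume is at most $C_\varepsilon q(x)$. Schedules in different tiles do not interfere. By (P1), those in one tile fit consecutively into unit time.

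Apply Lemma 2(b) in the tile of $x$. Then apply Lemma 2(c) to the amount $q(x,P)$ along a shortest chain of tiles to $P$. By (P2), the amounts in a box total at most $g\ell^2$. Summing over the selected copies of content $k$ gives

$$\sum_xS_x[\varphi]=(1-\varepsilon)\Big\{\int_{\Omega'}(\alpha_kg-d_k)\hat\varphi-\sum_xq(x)\varphi(x)\Big\}+O[\omega_1],\tag{7}$$

where $\sup\omega_1\le C(\varepsilon+g\ell^2/b)$ and $\int\omega_1\le C(gs^2b^2+\Gamma)$.

*Step 2: flux.* Call the selected copies and the voids *obstacles*. A disc of radius $2R_2$ contains at most $N_1=N_0+4m$ of them. Let $\beta(y)$ equal $1$ for $|y|\le R_1$, equal $0$ for $|y|\ge R_2$, and equal $\ln(R_2/|y|)/\ln(R_2/R_1)$ in between. Then
$$\tau:=\|\nabla\beta\|_\infty+\|\nabla\beta\|_2\to0\quad\text{as }R_2\to\infty.$$
Put $\chi(y)=\prod_x(1-\beta(y-x))$, the product being over the obstacles.

Choose measurable $p_{ki}\ge0$, zero outside $Z$, with
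$$\sum_ip_{ki}=\|J_k\|_K,\qquad\sum_ip_{ki}j_i=(1-\varepsilon)J_k.$$
Let $\eta_b$ be a standard radial mollifier of radius $b$. Set $\tilde p_{ki}=\chi\,(p_{ki}*\eta_b)$ and $\tilde J_k=(1-\varepsilon)J_k*\eta_b$. Then $\sum_{k,i}\tilde p_{ki}\le1$ and $|\nabla\tilde p_{ki}|\le N_1\tau+C/b$.

Shift the lattice $a\mathbb Z^2$ uniformly at random. At each of its points $y$ place at most one pattern, choosing $y+F_i$ with label $k$ with probability $\tilde p_{ki}(y)$. Replace all points by their nearest nodes. In the grid, this replacement is a common translation.

The patterns lie in $\Omega$, are mutually separated, and are placed only where $y$ is farther than $R_1$ from every obstacle. Their union is therefore feasible and compatible with Step 1. Its distribution is a schedule of duration one and volume at most $C|Z|$. For content $k$, its functional is
$$S'_k[\varphi]=a^{-2}\sum_i\sum_{(u,v)\in F_i}\int\tilde p_{ki}(y)\big(\varphi([y+v])-\varphi([y+u])\big)\,dy.$$

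Replacing $\varphi([\cdot])$ by $\hat\varphi$ changes each integral by
$$\int\big(\varphi([y])-\hat\varphi(y)\big)\big(\tilde p_{ki}(y-v)-\tilde p_{ki}(y-u)\big)\,dy.$$
After the replacement, the integral equals
$$\int_0^1\!\!\int\tilde p_{ki}\big(y-u-\theta(v-u)\big)\,(v-u)\cdot\nabla\hat\varphi(y)\,dy\,d\theta.$$
Now replace the first factor by $\tilde p_{ki}(y)$. Both errors are controlled by (5) and the bound on $\nabla\tilde p_{ki}$. With $Z^+\subset\Omega$ the $2b$-neighborhood of $Z$, we get

$$S'_k[\varphi]=\int\chi\tilde J_k\cdot\nabla\hat\varphi+O\big[C'(N_1\tau+1/b)1_{Z^+}\big].\tag{8}$$

The constant $C'$ depends on the patterns $F_i$, but not on $R_2$ or $b$.

To remove $\chi$, order the obstacles and write
$$1-\chi=\sum_x\beta_x,\qquad\beta_x(y)=\beta(y-x)\prod_{x'<x}(1-\beta(y-x')).$$
The function $\beta_x$ is supported in the disc $B_x$ of radius $R_2$ about $x$, and
$$\|\operatorname{div}(\beta_x\tilde J_k)\|_2\le C(N_1\tau+R_2/b).$$
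Only discs meeting the support of $\tilde J_k$ matter, and these lie in $Z^+$. Integration by parts and (6) give
$$\Big|\int\beta_x\tilde J_k\cdot\nabla\hat\varphi\Big|=\Big|\int_{B_x}\big(\hat\varphi-\langle\hat\varphi\rangle_{B_x}\big)\operatorname{div}(\beta_x\tilde J_k)\Big|\le C(N_1\tau+R_2/b)\int_{B_x}G.$$
The discs overlap at most $N_1$ times. Choose $R_2$, and then $b_0$, so large that these errors and the error in (8) total $O[\varepsilon1_{Z^+}]$.

Apply (P3) to $\psi=\hat\varphi*\eta_b$. Since $\int_{\Omega'}|\psi-\hat\varphi|\le b\int_\Omega|\nabla\hat\varphi|$ and $|d_k-e_k|\le2g$, we obtain

$$S'_k[\varphi]=(1-\varepsilon)\int_{\Omega'}(d_k-e_k)\hat\varphi+O[\varepsilon1_{Z^+}+Cgb].\tag{9}$$

*Step 3: repair.* Add (7) and (9). The deficits cancel, leaving the density $\alpha_kg-e_k$. This is $(1-\varepsilon)\alpha_kg$ plus a nonnegative function. The nonnegative part contributes nonnegative coefficients of the $\varphi(v)$.

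For the constant part, the homothety from $\Omega$ onto $\Omega'$ moves points by at most $5b$. Integrating the gradient along it gives
$$\int_{\Omega'}\hat\varphi=(s'/s)^2\int_\Omega\hat\varphi+O[Cb].$$
For a tile $P$ with $n_P$ nodes, regularity and Lemma 2(b) with $\eta=C/b$ give
$$\int_P\hat\varphi=\frac{b^2}{n_P}\sum_{v\in P}\varphi(v)+O[Cb1_P].$$

So the functional for content $k$ differs by $O[\omega_1+\varepsilon1_{Z^+}+Cgb]$ from one whose coefficient at every node lacking $k$ is at least
$$\frac{(1-\varepsilon)^2(s'/s)^2\alpha_kg}{(1+\varepsilon)\nu}.$$
Append the schedules that Lemma 2(a) provides for these $m$ differences. As $gb\le g\ell^2/b$, the total duration is at most $1+C\varepsilon+o(1)$. As $|Z^+|\le25|Z|$, the volume is as claimed. Rescale time to duration one. ∎

The last lemma uses two published results.

- *Sharp anisotropic Sobolev inequality* (due to Gromov; see [17]). For a norm $h$ on $\mathbb R^2$ and $K=\{j:j\cdot p\le h(p)\ \forall p\}$, every compactly supported Lipschitz function $\psi$ satisfies
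$$\int h(\nabla\psi)\ge2\sqrt{|K|}\,\|\psi\|_2.\tag{10}$$
- *Negative association* [18]. Consider independent groups of indicators, with at most one indicator equal to one in each group. For nonnegative nonincreasing functions of disjoint sets of these indicators, the expectation of the product is at most the product of the expectations.

**Lemma 4.** *Let $g=(1-2\varepsilon)^2g^*$. One can choose $b$ and $\ell$ with $g\ell^2/b\to0$ and $b^2\le C_\varepsilon(1+\sigma^{-1/2})$ so that, on an event $\mathcal E$ of probability tending to one, the positions are regular and a plan of density $g$ exists. Moreover,*
$$\mathbb E\big[(\Gamma+|Z|)1_{\mathcal E}\big]\le C_\varepsilon gs^2(1+\sigma^{-1/2}).$$

*Proof. Step 1: scales and selection.* Recall that $g$ has order $\min\{\sigma,\sqrt{\sigma/L}\}$. We choose admissible values within constant factors of the following.

- Case I, $\sigma\le L^{-1/2}$: take $b\asymp\sigma^{-1/5}$ and $\ell\asymp\sigma^{-11/20}$, except that $\ell=s'$ if $s'\le\sigma^{-11/20}$. Then $\sigma b^2\to0$ and $g\ell^2/b=O(\sigma^{1/10})$.
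- Case II, $\sigma>L^{-1/2}$: take $b\in[b_0,2b_0]$ and $\ell\asymp\max\{b,L^{1/40}\sigma^{-1/2}\}$. Then $g\ell^2=O(b^2\sqrt{\sigma/L}+L^{-1/5})\to0$.

Condition on regular positions and put $\sigma'=(1-2\varepsilon)\sigma$. By (1), a tile has no eligible copy of content $k$ with probability at most $e^{-(1-\varepsilon)\alpha_k\sigma b^2}$.

In Case I, select one eligible copy in each tile that has eligible copies of exactly one content. For large $n$, a tile selects content $k$ with probability at least $\alpha_k\sigma'b^2$. In Case II, select in each tile one eligible copy of every content that has one there.

*Step 2: shortages.* Let $Q$ be a dyadic square of tiles within a box, with area $A$ and with $M_k$ selected copies of content $k$. Define its *shortage* by
$$z_k(Q)=\Big(g-\frac{\kappa M_k}{\alpha_kA}\Big)_+.$$
We claim that for all $z>0$,

$$\Pr(z_k(Q)>0)\le e^{-c_\varepsilon\sigma A},\qquad\Pr(z_k(Q)\ge z)\le\exp\Big(-(1+6\varepsilon)\frac{L}{w^2}\alpha_kAz^2\Big).\tag{11}$$

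We may assume $z\le g$. In Case I put $\xi=(g-z)/(\kappa\sigma')\in[0,1-2\varepsilon]$. The Chernoff bound gives
$$\Pr(z_k(Q)\ge z)\le e^{-\alpha_k\sigma'AI(\xi)}.$$
The first claim follows from $I(\xi)\ge2\varepsilon^2$. By (3),
$$z=g-\kappa\sigma'\xi\le(1-2\varepsilon)^2w\sqrt{\sigma I(\xi)/L}.$$
Hence $\sigma'I(\xi)\ge(1-2\varepsilon)^{-3}z^2L/w^2$, which gives the second claim.

In Case II, $g\ell^2\le\kappa$ for large $n$. A shortage then requires $M_k=0$, which has probability at most $e^{-\alpha_k\sigma'A}$. The same calculation applies with $\xi=0$ and $z=g$.

*Step 3: assignment within boxes.* Treat each box $Q$ and content $k$ separately. If $z_k(Q)>0$, each selected copy spreads the amount $\kappa$ evenly over the tiles of $Q$.

Otherwise, give each selected copy supply $\kappa$ and each tile demand $\alpha_kgb^2$. Process the dyadic subsquares from small to large, matching as much remaining supply and demand as possible in each.

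In both cases $d_k=\alpha_kz_k(Q)$ on $Q$, so (P2) holds. Condition (P1) holds in Case I because a tile has at most one selected copy, and in Case II because $g\ell^2\le\kappa$.

Demand remains unmatched in a dyadic square only if that square has a shortage. By (11),
$$\mathbb E\Gamma\le Cgs^2\Big(b+\sum_{i\ge0}2^ib\,e^{-c_\varepsilon\sigma4^ib^2}\Big)\le C_\varepsilon gs^2(b+\sigma^{-1/2}).$$
The term with $2^ib=\ell$ accounts for boxes with a shortage.

If $\sigma<L^{-20}$, w.h.p. no box has a shortage. Indeed, either there is a single box and $\sigma\ell^2\to\infty$, or $\sigma\ell^2\ge cL^2$ and there are at most $e^L$ boxes. In this range take $J_k=e_k=0$ and $Z=\emptyset$.

*Step 4: deficits in windows.* Let $\sigma\ge L^{-20}$. In both cases $\sigma\ell^2\ge cL^{1/20}$. So a box has a shortage of a given content with probability at most $p=\exp(-c_\varepsilon L^{1/20})$.

Take $D$, a power of two times $\ell$, between $C_0/(\varepsilon g)$ and twice that value, where $C_0$ is a large constant. This is possible because $g\ell\to0$. Also $D\le C_\varepsilon L^{20}=o(s)$.

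Cut $\Omega'$ into squares of side $D$. A *window* $U$ is the intersection of $\Omega'$ with the open square of side $2D$ centered at a vertex of this subdivision. Set $n_U=1$, $2$ or $4$ according as that vertex is interior, on a side, or a corner. There are at most $4e^{L/n_U}$ windows of each type.

For a box $Q$, let
$$Y_k(Q)=\alpha_k\ell^2z_k(Q)^2=\|d_k\|^2_{L^2(Q)}/\alpha_k.$$
Combining the two bounds in (11), with exponents $\varepsilon$ and $1-\varepsilon$, gives
$$\Pr(Y_k(Q)>y)\le p^\varepsilon e^{-(1+4\varepsilon)Ly/w^2}.$$
For $\theta=(1+2\varepsilon)L/w^2$, it follows that $\mathbb Ee^{\theta Y_k(Q)}\le1+p^\varepsilon/\varepsilon$.

The $Y_k(Q)$ are independent in Case II. In Case I they are nonincreasing functions of disjoint sets of selection indicators, so negative association applies. A window involves at most $4mD^2$ of them, and $D^2p^\varepsilon\to0$. For large $n$, Markov's inequality gives
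$$\Pr\Big(\sum_k\sum_{Q\text{ in }U}Y_k(Q)>\frac{w^2}{n_U}\Big)\le2e^{-(1+2\varepsilon)L/n_U}.$$
Take a union bound, and apply the Cauchy–Schwarz inequality with $\sum_k\alpha_k=1$. W.h.p. every window satisfies

$$\sum_k\|d_k\|_{L^2(U)}\le w/\sqrt{n_U}.\tag{12}$$

*Step 5: the fields.* Let $\psi$ be Lipschitz on $\Omega'$ and vanish outside $U$. Reflect it evenly across any sides of $\Omega'$ that contain the center of the window. By (10) and the symmetry of $h$,
$$\Big|\int d_k\psi\Big|\le\frac{\sqrt{n_U}}{w}\|d_k\|_{L^2(U)}\int_Uh(\nabla\psi).$$
By the Hahn–Banach theorem, the functional $\nabla\psi\mapsto\int d_k\psi$ extends to $L^1(U;\mathbb R^2)$ with the same bound. The dual norm of $h$ is $\|\cdot\|_K$. So there is a field $J_{k,U}$ such that, for all these $\psi$,
$$\int J_{k,U}\cdot\nabla\psi=\int d_k\psi,\qquad\|J_{k,U}\|_K\le\frac{\sqrt{n_U}}{w}\|d_k\|_{L^2(U)}\ \text{ a.e.}$$

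Let $\zeta_U$ be the bilinear tent function of $U$. These functions sum to one on $\Omega'$, and $|\nabla\zeta_U|\le2/D$. Put
$$J_k=\sum_U\zeta_UJ_{k,U},\qquad e_k=\sum_UJ_{k,U}\cdot\nabla\zeta_U.$$
By (12), $\sum_k\|J_k\|_K\le1$. For large $C_0$ we have $|e_k|\le C/D\le\varepsilon\alpha_kg$. For any Lipschitz $\psi$, testing $J_{k,U}$ against $\zeta_U\psi$ and summing over $U$ gives the identity in (P3).

Let $Z$ be the union of the windows that contain a box with a shortage. The fields vanish outside $Z$, and $\mathbb E|Z|\le Cs^2D^2p=o(gs^2)$. ∎

*Proof of Theorem 1.* Lemmas 3 and 4 give $\nu\gamma_{\max}\ge(1-C\varepsilon)g^*$ w.h.p., with $C$ independent of $\varepsilon$. Lemma 1 gives the matching upper bound, and $\varepsilon$ is arbitrary. ∎

**Theorem 2.** *Under the assumptions of Theorem 1, w.h.p. every scheme of positive rate has latency at least $c(1+\sigma^{-1/2})$. For each fixed $\varepsilon\in(0,1)$, there is a scheme that achieves the rate $(1-\varepsilon)\gamma_{\max}$ on an event of probability tending to one, and whose expected latency on that event is at most $C_\varepsilon(1+\sigma^{-1/2})$.*

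*Proof.* W.h.p. there are at most $2\sigma s^2$ copies. For $R\ge1$, at most $CR^2\sigma n$ nodes are then within distance $R$ of a copy. If $R=c\sigma^{-1/2}\ge1$ with $c$ small, at least half of the nodes need $R$ or more hops for every content. Every path also has at least one hop. This proves the lower bound.

For the upper bound, apply Lemmas 1, 3 and 4 with a sufficiently small parameter in place of $\varepsilon$. By (2), w.h.p. a constant fraction of the nodes lack each content. The total flow delivered is therefore at least $cgs^2$. The latency is at most the volume divided by this flow, so its expectation is at most $C_\varepsilon(b^2+1+\sigma^{-1/2})\le C_\varepsilon(1+\sigma^{-1/2})$. Scaling all flows down to the stated rate does not change the latency. ∎

In the grid of [1], a transmission reaches only the four neighbors of the sender. Interference confined to those neighbors corresponds to $\Delta\le\sqrt2-1$.

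**Theorem 3.** *In the grid with $0<\Delta\le\sqrt2-1$, we have $\kappa=1$ and $K=\{j:|j_1|+|j_2|\le1/3\}$. Hence $w=2\sqrt2/3$, and under (1) and (2), in probability,*
$$\gamma_{\max}=(1+o(1))\,W\sigma\,\Phi\big(\tfrac98\sigma\ln n\big).$$

*Proof.* Number the four half-axes $i=0,\dots,3$, and use four slots of length $1/4$. On half-axis $i$, activate the link from distance $l$ to distance $l+1$ in slot $i+l\bmod4$. Every slot is feasible and each half-axis carries flow $1/4$. Thus $\kappa=1$.

If every node in every third column transmits to the right, the set of links is feasible. Hence $h(1,0)\ge1/3$. By symmetry and convexity, it remains to prove $h(1,1)\le1/3$.

Only rightward and upward links contribute positively to $H_a(1,1)$. Take a pattern of $M$ such links, with transmitter set $T\subset[0,a)^2$ and receiver set $V$. These sets are disjoint and have size $M$. Each transmitter is adjacent to no receiver but its own.

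Call $v-\mathbf e_1$ and $v-\mathbf e_2$ the *parents* of a lattice point $v$. Let $X$ be the set of points with a parent in $V$, and $X_2$ the set with both parents in $V$. Then $X\cap T=\emptyset$ and $|X|=2M-|X_2|$. We construct an injection from $X_2$ into $V\setminus X$.

For $v\in X_2$ put $u=v-\mathbf e_1-\mathbf e_2$. The point $u$ is adjacent to the two receivers $u+\mathbf e_1$ and $u+\mathbf e_2$, so $u\notin T$. Their transmitters are therefore $u+\mathbf e_1-\mathbf e_2$ and $u+\mathbf e_2-\mathbf e_1$.

- If $u\in V$, map $v$ to $u$. Each parent of $u$ is adjacent to one of these two transmitters and is not its receiver. So neither parent is in $V$, and $u\in V\setminus X$.
- If $u\notin V$, map $v$ to $u+\mathbf e_1$. Its parents are $u$ and a transmitter, so it lies in $V\setminus X$.

Each rule is injective. If $v$ under the first rule and $v'$ under the second had the same image, then $v'=v-\mathbf e_1\in V$. This is impossible, because every receiver has a parent in $T$ while $v'\in X_2$.

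The disjoint sets $T$, $X$ and $V\setminus X$ thus contain at least $3M$ points, all in $[0,a+2)^2$. So $M\le(a+2)^2/3$ and $h(1,1)\le1/3$. This identifies $K$, whose area is $2/9$. Now apply Theorem 1. ∎

## V. Discussion

We consider two examples with identical contents, and then the role of assumption (1).

*1) Example 1: cache lifetime in the grid.* With request rate $\lambda$ and mean lifetime $1/\mu$, we have $\sigma=m\ln(1+\lambda/\mu)$. Under (2), Theorem 3 gives
$$\frac{\gamma_{\max}}{W}\sim\begin{cases}m\lambda/\mu,&\sigma\ln n\le4/9,\\[4pt]\dfrac{2\sqrt2}{3}\sqrt{\dfrac{m\ln(1+\lambda/\mu)}{\ln n}},&\sigma\ln n\to\infty.\end{cases}$$

In the first range, almost every copy transmits almost all the time, and the capacity is proportional to the lifetime. For $\rho\ge n^{-1/2}$ in this range, it exceeds the path-search throughput of [2] by a factor of order $1/\rho$.

In the second range, a diamond-shaped region without copies limits the rate. For one content with $\rho=7/8$, the value used in [1], the capacity is asymptotically about $1.36\,W/\sqrt{\ln n}$. The order $\rho$ that [2] obtains from averaged loads can thus be guaranteed to all requesters in a given cache state only when $\rho=O(1/\ln n)$.

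*2) Example 2: the random network with $nr^2\asymp\ln n$.* Here (2) holds whenever $n\rho\to\infty$ and $\rho\to0$, and then $\sigma\asymp\rho\ln n$. For $(n\ln n)^{-1/2}\le\rho\le(\ln n)^{-2}$, the orders compare as follows.

| | Throughput | Latency |
|---|---|---|
| Path search [1], [2] | $W\rho^2\ln n$ | $1/(\rho\ln n)$ |
| Optimal (Theorems 1 and 2) | $W\rho$ | $1/\sqrt{\rho\ln n}$ |

The transition occurs at $\sigma L=w^2/(2\kappa^2)$, where $\rho\asymp(\ln n)^{-2}$. Below it, $\gamma_{\max}\sim\kappa m\rho W$. Above it, the order is $W\sqrt\rho/\ln n$.

Finally, suppose that (1) fails. Define $\sigma=\min_k\{-\nu\ln(1-\rho_k)/\alpha_k\}$, assume (2), and put $t=\kappa^2\sigma L/w^2$. Discarding copies at random until (1) holds cannot raise the capacity. Ignoring all contents but a minimizing one cannot lower it. Theorem 1 therefore gives, w.h.p.,
$$(1-o(1))\,\Phi(t)\le\frac{\nu\gamma_{\max}}{W\kappa\sigma}\le(1+o(1))\,\Phi\big(t\min_k\alpha_k\big).$$
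So the formula remains exact for $t\le1/2$, and is otherwise correct within a factor $(\min_k\alpha_k)^{-1/2}$.

## VI. Conclusion and Future Work

For a fixed number of independently cached contents satisfying (1) and (2), we found the unicast capacity of grid and random networks up to a factor $1+o(1)$. Any fixed fraction of it below one is achievable with order-optimal latency. The capacity is proportional to the number of copies up to a sharp threshold, which is $\sigma\ln n=4/9$ in the four-neighbor grid.

Our scheme is centralized, knows the cache state, and comes with no rate of convergence. A distributed scheme with the same constant would be useful. For random networks, we defined $\kappa$ and $w$ as limits but did not evaluate them. We also leave open the exact constant for growing catalogs, for densities $\sigma$ of order $L$ or more, and for non-proportional caching above the threshold.
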